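# Proxies Are Better When Shared: The Complexity of Finite Sums with Cheap Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an average of $n$ convex losses with costly gradients, given $m$ cheap proxies. Each loss differs from its proxy by a $\delta$-smooth function, and the losses themselves may have arbitrarily large curvature. When the average is $\mu$-strongly convex, we show that
$$\tilde\Theta\Big(n+\big(\sqrt n+m^{3/4}\big)\sqrt{\delta/\mu}\Big)$$
loss gradients are necessary and sufficient. With up to $n^{2/3}$ proxies, the problem is therefore as easy as a sum of $\delta$-smooth convex losses. With polynomially more, it is polynomially harder. The best previous guarantee was $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$, even for $m=1$.

## 1 Introduction

A simulator or a synthetic dataset often captures the curvature of a training objective while misplacing its minimum. Woodworth, Mishchenko and Bach (2023) showed that such a proxy is still valuable. If the objective and the proxy differ by a $\delta$-smooth function, their ProxyProx algorithm converges like stochastic gradient descent on a $\delta$-smooth objective.

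Costly objectives are frequently averages. A fleet has many robots but only a few robot designs, each with its own simulator. A study has many hospitals but only a few public reference datasets. For averages of smooth convex losses, variance reduction is much faster than stochastic gradient descent. Can a collection of proxies still reduce the effective smoothness to $\delta$ once variance reduction is allowed? We show that the answer depends on how many losses share each proxy.

### 1.1 The problem

We want to solve
$$\min_{w\in\mathbb R^d} L(w):=\frac1n\sum_{i=1}^n L_i(w),$$
where each $L_i$ is convex. We are given proxies $\hat L_1,\dots,\hat L_m$, with $m\le n$, and an assignment $c(i)$ of losses to proxies. Each difference $L_i-\hat L_{c(i)}$ is $\delta$-smooth. A *query* returns one gradient $\nabla L_i(w)$. We count queries and treat computation with the proxies as free.

If all proxies are zero, the losses are $\delta$-smooth and the complexity is $\tilde\Theta(n+\sqrt{n\delta/\mu})$ (Woodworth and Srebro, 2016; Allen-Zhu, 2017). In general, subtracting the proxies destroys convexity. Methods for sums of non-convex functions then give $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$. We determine where the truth lies between these two rates.

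### 1.2 Our contributions

In Section 2.2 we give an algorithm that uses $\tilde O(n+(\sqrt n+m^{3/4})\sqrt{\delta/\mu})$ queries, and a corresponding guarantee without strong convexity. Neither bound depends on the dimension or on the curvature of the losses, even logarithmically. The main tool is an approximate Jensen inequality for a sampled convex function, evaluated at a point that may depend arbitrarily on the sample.

In Section 2.3 we prove a matching lower bound for all randomized algorithms. In Section 3 we apply the upper bound to federated optimization with convex, individually similar clients, where it lowers the factor $n^{3/4}$ in the communication cost to $\sqrt n$.

### 1.3 Background and related work

Using a subsample as a proxy goes back to DANE (Shamir et al., 2014) and statistical preconditioning (Hendrikx et al., 2020). Mairal (2015) uses a separate surrogate for each summand. Kovalev et al. (2022) obtain the optimal rate for one proxy with full gradients.

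The closest work is by Khaled and Jin (2023) and D. Lin et al. (2023). Both obtain $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$ under Hessian similarity, the latter by building on Allen-Zhu (2018). Their assumption bounds the *mean square* dissimilarity. D. Lin et al. give a nearly matching lower bound under that assumption and leave individual similarity for future work. Wang (2026) studies the mean square setting with capped participation.

Dragomir et al. (2021) analyze variance reduction in a Bregman geometry. For quadratic losses and $m=1$, their analysis and Catalyst (H. Lin et al., 2015) already give the $\sqrt n$ rate. Beyond quadratics they need additional regularity of the mirror map. Our algorithm uses no mirror map. It recursively preconditions with smaller samples, an idea from Laplacian solvers (Spielman and Teng, 2014).

Zhou and Gu (2019) prove an $n^{3/4}$ lower bound under mean square smoothness. Peng et al. (2026) prove lower bounds under individual smoothness for non-convex and Polyak–Łojasiewicz objectives. Our lower bound must keep every loss convex and individually close to a function that the algorithm knows. We are not aware of earlier work on how the complexity depends on $m$.

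## 2 The algorithm and its analysis

### 2.1 Setting and notation

Norms are Euclidean, and a function is $\delta$-smooth if its gradient is $\delta$-Lipschitz. For differentiable $f$, let
$$D_f(u;v):=f(u)-f(v)-\langle\nabla f(v),u-v\rangle .$$
For a random vector $Y$, write $\operatorname{Var}(Y):=\mathbb E\|Y-\mathbb EY\|^2$ and $\|Y\|_{\rm rms}:=(\mathbb E\|Y\|^2)^{1/2}$. The letter $C$ denotes a universal constant that may change between lines. We assume that $L$ has a minimizer $w^*$, with value $L^*$, within distance $B$ of the starting point. All parameters are known.

**Assumption 2.1.** Each $L_i$ is convex and differentiable.

**Assumption 2.2.** Each $h_i:=L_i-\hat L_{c(i)}$ is $\delta$-smooth, where $\delta>0$.

The losses assigned to proxy $c$ form *group* $c$, and $p_c$ is the fraction of losses in that group. Empty groups are ignored.

Our recursion works with regularized problems. A **$(k,\kappa)$-instance** is a function $F=L+Q$ with two properties:

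- $Q(w)$ is $\frac\lambda2\|w\|^2$ plus a known linear function, with $\lambda>0$.
- $L$ is an average of at most $k$ losses satisfying both assumptions, with at most $m$ proxies and $\delta=\kappa\lambda$.

Additive constants are ignored. Let $x^*$ minimize $F$. Starting from a point $y$, a *distance routine* and a *gradient routine* must return a point $x$ satisfying, respectively,
$$\|x-x^*\|_{\rm rms}\le\tfrac12\|y-x^*\|
\qquad\text{and}\qquad
\|\nabla F(x)\|_{\rm rms}\le\tfrac\lambda2\|y-x^*\| .$$
Let $\mathsf{Dist}(k,\kappa)$ and $\mathsf{Grad}(k,\kappa)$ be the least query budgets that achieve this on all $(k,\kappa)$-instances. Both are nondecreasing in each argument. By strong convexity, every gradient routine is also a distance routine.

### 2.2 Convergence guarantees and proof sketch

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon>0$ there is a randomized algorithm that returns $\hat w$ with $\mathbb EL(\hat w)-L^*\le\varepsilon$ using at most*
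$$C\ln^C(en)\Big(n+\big(\sqrt n+m^{3/4}\big)\sqrt{\delta B^2/\varepsilon}\Big)$$
*queries. If $L$ is $\mu$-strongly convex, then*
$$C\ln^C(en)\Big(n+\big(\sqrt n+m^{3/4}\big)\sqrt{\delta/\mu}\Big)\ln\Big(e+\frac{\mu B^2}{\varepsilon}\Big)$$
*queries suffice.*

The full proof is in Appendices A to C. The plan is to use a small sample of the losses as a second, much better proxy.

In high dimension, a small sample does not approximate the average uniformly. For example, draw $q$ diagonal quadratics with independent fair coefficients in $\{0,\delta\}$. When $d\gg2^q$, there is likely a coordinate that all of them miss. However, a point that exploits this must vary with the sample. The next lemma shows that a small penalty on its variance is enough to compensate.

**Lemma 2.4.** *Let $f_1,\dots,f_q$ be independent uniform draws from a finite list of differentiable convex functions with average $f$. Suppose each function in the list has value and gradient zero at the origin, and differs from $f$ by a $2\delta$-smooth function. Let $\gamma,r\in(0,\frac14]$, $\ell=\ln(1/r^2)$ and $q\ge18\ell/\gamma^2$. Then every vector $Y$ determined by the draws satisfies*
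$$\mathbb E\Big[\frac1q\sum_{j=1}^qf_j(Y)\Big]\ge(1-\gamma)f(\mathbb EY)-\frac{9\delta\ell}{\gamma q}\operatorname{Var}(Y)-2\delta r^2\,\mathbb E\|Y\|^2 .$$

We apply the lemma within each group. Given a $(k,\kappa)$-instance with $\kappa\ge1$, and $\gamma\in(0,\frac14]$, put
$$\ell=\ln\frac{8\kappa}{\gamma},\qquad b=\frac{36\ell(m+\kappa)}{\gamma^2},\qquad q_c=\Big\lceil b\Big(p_c+\frac1m\Big)\Big\rceil .$$
Draw $q_c$ independent uniform indices $i_{c,j}$ from each group $c$, and let
$$L_S:=\sum_c\frac{p_c}{q_c}\sum_{j=1}^{q_c}L_{i_{c,j}}.$$
At an anchor point $z$, form the bias-corrected model
$$\varphi(w):=\langle\nabla L(z),w\rangle+(1+2\gamma)D_{L_S}(w;z)+Q(w).\tag{1}$$

**Proposition 2.5.** *The function $\varphi$ is a $(\lfloor3b\rfloor,6\kappa)$-instance, and its minimizer $Y$ satisfies*
$$\|Y-x^*\|_{\rm rms}\le\frac{2\sqrt\gamma}{\lambda}\|\nabla F(z)\|.$$

Thus about $m+\kappa$ samples suffice to turn a small gradient into a small distance. To turn a small distance back into a small gradient, we solve a more strongly regularized problem. For $\alpha\ge2$, let $\mathrm{Polish}(x)$ run a gradient routine from $x$ on
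$$F+\tfrac{(\alpha-1)\lambda}{2}\|\cdot-x\|^2,$$
which is a $(k,\kappa/\alpha)$-instance. Together these steps give a new gradient routine.

> **Algorithm 1: SampleProx**
>
> **Input:** a $(k,\kappa)$-instance $F$ with $\kappa\ge1$, a point $y$, and $\alpha\ge2$.
>
> 1. Set $z=\mathrm{Polish}(y)$ and query every $\nabla L_i(z)$.
> 2. Form $\varphi$ as in (1) with $\gamma=(32\alpha^2)^{-2}$. If $3b\ge k$, take $\varphi=F$ instead.
> 3. Starting from $y$, apply a distance routine to $\varphi$ a total of $\lceil\log_2(16\alpha)\rceil$ times in succession. Call the result $y'$.
> 4. Return $\mathrm{Polish}(y')$.

The threshold $m=n^{2/3}$ arises as follows. For $k$ losses we aim for cost about $k+m^{3/4}\sqrt\kappa$. Acceleration reduces this goal to the case $\kappa=k^2/m^{3/2}$, where the two terms are equal. Algorithm 1 then replaces $k$ by roughly $m+k^2/m^{3/2}$. So the ratio $k/m^{3/2}$ is squared at each level, until about $m$ losses remain.

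If this ratio starts sufficiently below one, only $O(\log\log n)$ levels are needed. At the last level we run variance-reduced ProxyProx with the given proxies. Apart from queries and vector operations, the algorithm only minimizes strongly convex functions built from proxies and quadratics.

### 2.3 A matching lower bound

**Theorem 2.6.** *Fix $m\le n$, positive $\delta,\mu,B$, and $0<\varepsilon<\mu B^2/16$. Suppose a randomized algorithm makes at most $K$ queries and guarantees $\mathbb EL(\hat w)-L^*\le\varepsilon$ for all $\mu$-strongly convex $L$ satisfying Assumptions 2.1 and 2.2, in every dimension. Then*
$$K\ge\max\Big\{\frac n6,\ \frac{\max\{\sqrt n,\,m^{3/4}\}}{24}\sqrt{\frac\delta\mu}\,\ln\frac{\mu B^2}{16\varepsilon}\Big\}.$$
*This holds even if all losses and proxies are convex quadratics and queries also return function values.*

The proof is in Appendix D. Taking $\mu=64\varepsilon/B^2$ shows that the first bound of Theorem 2.3 is optimal up to powers of $\ln(en)$. So is the second, apart from the accuracy logarithm on its additive term $n$.

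### 2.4 Comparison against ignoring the proxies

For $m=n$, the losses in our hard instance are $O(\sqrt n\,\delta+\mu)$-smooth. Katyusha (Allen-Zhu, 2017) ignores the proxies and solves this instance with $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$ queries, which matches the lower bound. Private proxies can therefore be useless even when they predict every Hessian to relative error $O(n^{-1/2})$. A shared proxy of the same accuracy saves a factor $n^{1/4}$ in the leading term.

The hard instance also shows that both assumptions matter (see the end of Appendix D). With one proxy and non-convex losses, the factor $n^{3/4}$ is necessary. With a proxy that is only similar to the average $L$, the factor $n$ is necessary.

## 3 Applications

**Federated optimization.** Suppose $n$ clients hold convex losses, each $L_i-L$ is $\delta$-smooth, and the server holds $L_1$. Then $L_1$ is a shared proxy with parameter $2\delta$, and a query is one exchange with one client. Theorem 2.3 gives $\tilde O(n+\sqrt{n\delta/\mu})$ exchanges. The guarantees of Khaled and Jin (2023) and D. Lin et al. (2023) give $\tilde O(n+n^{3/4}\sqrt{\delta/\mu})$ in this setting.

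**Several types of client.** Suppose the clients fall into $m$ types, with no similarity at all between types. The server has a simulator or public dataset for each type, satisfying Assumption 2.2. The rate $\tilde O(n+\sqrt{n\delta/\mu})$ persists as long as the types contain at least $n^{1/3}$ clients on average.

## 4 Open problems and future directions

Our results determine the polynomial dependence on $n$ and $m$. However, the power of the logarithm in Theorem 2.3 is large, and we assume exact minimization of the proxy subproblems. We do not propose the recursion as a practical method, and a single-loop algorithm with the same rate would be valuable. The lower bound uses exponentially large dimension, so it remains open whether the threshold moves in polynomial dimension.

## A Proof of Lemma 2.4

All functions in the list are nonnegative. Define the convex function
$$R(y):=\int_r^{1-r}\frac{f(sy)}{s^2(1-s)}\,ds .$$
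Since $0\le f(sy)\le sf(y)$, we have $0\le R\le\ell f$. We first prove a deterministic inequality.

**Lemma A.1.** *Let $g$ belong to the list, let $e=g-f$, and let $\beta\in(0,\frac14]$. For all $x,x'$,*
$$|e(x')-e(x)|\le\frac\beta2\big[(f+g)(x)+(f+g)(x')\big]+\frac2\beta D_R(x';x)+\frac{\delta\ell}\beta\|x'-x\|^2+2\delta r^2\|x\|^2 .$$

*Proof.* We may assume that $f$ and $g$ are twice continuously differentiable. Otherwise, mollify them and subtract their tangents at the origin. This preserves convexity and the smoothness of $e$, and values and gradients converge locally uniformly.

Put $u=x'-x$. For any $y$,
$$\langle\nabla e(y),u\rangle=\int_0^1u^\top\nabla^2e(sy)\,y\,ds .$$
The two end intervals of length $r$ contribute at most $4\delta r\|y\|\|u\|$ in absolute value.

For $s\in[r,1-r]$, let $W=\nabla^2(f+g)(sy)$. Both Hessians are positive semidefinite, so
$$|u^\top\nabla^2e(sy)\,y|\le\frac{\beta(1-s)}2\,y^\top Wy+\frac{u^\top Wu}{2\beta(1-s)} .$$
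We now use three facts:

- Taylor's formula gives $\int_0^1(1-s)\,y^\top\nabla^2(f+g)(sy)\,y\,ds=(f+g)(y)$.
- Smoothness of $e$ gives $W\preceq2\nabla^2f(sy)+2\delta I$.
- By definition, $\nabla^2R(y)=\int_r^{1-r}\nabla^2f(sy)\,\frac{ds}{1-s}$.

They yield
$$|\langle\nabla e(y),u\rangle|\le\frac\beta2(f+g)(y)+\frac1\beta u^\top\nabla^2R(y)u+\frac{\delta\ell}{2\beta}\|u\|^2+4\delta r\|y\|\|u\| .\tag{2}$$

The function $\psi(\tau)=\langle\nabla e(x+\tau u),u\rangle$ is $2\delta\|u\|^2$-Lipschitz. Hence
$$\Big|e(x')-e(x)-\int_0^12(1-\tau)\psi(\tau)\,d\tau\Big|=\Big|\int_0^1(2\tau-1)\big(\psi(\tau)-\psi(\tfrac12)\big)d\tau\Big|\le\frac\delta3\|u\|^2 .$$
Integrate (2) at $y=x+\tau u$ against the density $2(1-\tau)$. The first term is bounded using convexity and nonnegativity of $f+g$. The second becomes $\frac2\beta D_R(x';x)$. The last is at most
$$4\delta r(\|x\|+\|u\|)\|u\|\le2\delta r^2\|x\|^2+3\delta\|u\|^2 .$$
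Finally, $3+\frac13\le\ell/(2\beta)$, because $\ell\ge\ln16$. ∎

*Proof of Lemma 2.4.* Let $\beta=\gamma/3$ and $\nu=2\ell/(\beta q)$, so that $\nu\le\beta$. Let $Y_j$ be the conditional expectation of $Y$ given the first $j$ draws. Write
$$a_j=\mathbb Ef(Y_j),\qquad b_j=\mathbb Ef_j(Y_j),\qquad V=\operatorname{Var}(Y),\qquad \zeta=2\delta r^2\,\mathbb E\|Y\|^2 .$$
By Jensen's inequality, $a_j$ is nondecreasing. Since $f_j$ is independent of $Y_{j-1}$, we have $\mathbb Ef_j(Y_{j-1})=a_{j-1}$.

Apply Lemma A.1 with $g=f_j$, $x=Y_{j-1}$ and $x'=Y_j$, and take expectations. The linear part of $D_R$ vanishes by the martingale property, so
$$a_j-b_j\le\frac\beta2(3a_j+b_j)+\frac2\beta\,\mathbb E[R(Y_j)-R(Y_{j-1})]+\frac{\delta\ell}\beta\,\mathbb E\|Y_j-Y_{j-1}\|^2+\zeta .$$
Let $\bar a$ and $\bar b$ denote averages over $j=1,\dots,q$. The increments of $\mathbb ER(Y_j)$ sum to at most $\ell a_q$, and the squared martingale increments sum to $V$. Since $(1-\frac{3\beta}2)/(1+\frac\beta2)\ge1-2\beta$,
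$$\bar b\ge(1-2\beta)\bar a-\nu a_q-\tfrac12\nu\delta V-\zeta .\tag{3}$$

It remains to cancel $\nu a_q$. Both $f_j$ and $Y_j$ are determined by the first $j$ draws. Also $D_{f_j}\ge0$, $\nu\le1$, and $f_j-f$ is $2\delta$-smooth. Therefore
$$\mathbb Ef_j(Y)-b_j=\mathbb ED_{f_j}(Y;Y_j)\ge\nu\,\mathbb ED_{f_j}(Y;Y_j)\ge\nu(a_q-a_j-\delta V).$$
Averaging over $j$ and adding (3) gives
$$\mathbb E\Big[\frac1q\sum_jf_j(Y)\Big]\ge(1-3\beta)\bar a-\tfrac32\nu\delta V-\zeta .$$
The claim follows because $\bar a\ge a_0=f(\mathbb EY)$ and $\frac32\nu=9\ell/(\gamma q)$. ∎

## B Proof of Proposition 2.5

The sample has $N\le2b+m\le3b$ elements, and $p_c/q_c\le1/b$. Write $(1+2\gamma)L_S$ as a uniform average of $N$ functions. Each is a sampled loss multiplied by $(1+2\gamma)Np_c/q_c\le6$. This multiplier is constant within a group, so we can rescale the group's proxy by it. The linear terms of (1) are absorbed into $Q$. This proves the first claim.

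Let $\bar Y=\mathbb EY$, and let $Y^c$ be the conditional expectation of $Y$ given the draws from group $c$. The groups are sampled independently. Thus the vectors $Y^c-\bar Y$ are projections of $Y-\bar Y$ onto mutually orthogonal spaces of random vectors, and
$$\sum_c\operatorname{Var}(Y^c)\le\operatorname{Var}(Y).$$

In the group-$c$ part of $\mathbb ED_{L_S}(Y;z)$, Jensen's inequality lets us replace $Y$ by $Y^c$. Apply Lemma 2.4 to the functions $D_{L_i}(z+\cdot\,;z)$ of that group, with $r^2=\gamma/(8\kappa)$. This is allowed because $q_c\ge b/m\ge18\ell/\gamma^2$. Sum with weights $p_c$ and use $9\delta\ell/(\gamma b)\le\lambda/4$ to get
$$\mathbb ED_{L_S}(Y;z)\ge(1-\gamma)D_L(\bar Y;z)-\frac\lambda4\operatorname{Var}(Y)-\frac{\gamma\lambda}4\,\mathbb E\|Y-z\|^2 .$$

Add the constant $L(z)-\langle\nabla L(z),z\rangle$ to $\varphi$. We have $(1+2\gamma)(1-\gamma)\ge1$ and $1+2\gamma\le2$. Also $\mathbb EQ(Y)=Q(\bar Y)+\frac\lambda2\operatorname{Var}(Y)$. Hence
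$$\mathbb E\varphi(Y)\ge F(\bar Y)-\frac{\gamma\lambda}2\mathbb E\|Y-z\|^2\ge F(x^*)-\gamma\lambda\,\mathbb E\|Y-x^*\|^2-\gamma\lambda\|x^*-z\|^2 .$$
On the other hand, strong convexity of $\varphi$ and unbiasedness of $L_S$ give
$$\mathbb E\varphi(Y)+\frac\lambda2\mathbb E\|Y-x^*\|^2\le\mathbb E\varphi(x^*)=F(x^*)+2\gamma D_L(x^*;z).$$
Combining the two inequalities, with $\gamma\le\frac14$,
$$\frac\lambda4\,\mathbb E\|Y-x^*\|^2\le2\gamma D_F(x^*;z).$$
Finally,
$$D_F(x^*;z)\le\langle\nabla F(z),z-x^*\rangle-\frac\lambda2\|z-x^*\|^2\le\frac{\|\nabla F(z)\|^2}{2\lambda}. \qquad ∎$$

## C Proof of Theorem 2.3

The first two lemmas use known arguments, which we include in the form we need. The first combines ProxyProx with the estimator of Johnson and Zhang (2013), as in D. Lin et al. (2023). The second is the scheme of Monteiro and Svaiter (2013).

**Lemma C.1.** $\mathsf{Grad}(k,\sqrt k)\le Ck\ln(ek)$.

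*Proof.* Here $\delta=\lambda\sqrt k$. Write $F=\hat F+h$, where $h$ is the average of the $h_i$ and $\hat F$ is known. For $\eta\le1/(2\delta)$, let $\chi=\frac1{2\eta}\|\cdot\|^2-h$. Then
$$\tfrac1{4\eta}\|u-v\|^2\le D_\chi(u;v)\le\tfrac3{4\eta}\|u-v\|^2 .$$
Given an estimate $\nabla h(x)+\xi$, let $x^+$ minimize the strongly convex function
$$\hat F(w)+\langle\nabla h(x)+\xi,w\rangle+\tfrac1{2\eta}\|w-x\|^2.$$
Optimality reads $\nabla F(x^+)+\xi+\nabla\chi(x^+)-\nabla\chi(x)=0$. Taking the inner product with $x^+-x^*$ gives
$$\lambda\|x^+-x^*\|^2+D_\chi(x^*;x^+)+D_\chi(x^+;x)\le D_\chi(x^*;x)-\langle\xi,x^+-x^*\rangle .\tag{4}$$

An epoch starts at $x_0$ and takes $T=60k$ such steps with $\eta=\lambda/(20\delta^2)$. Step $t$ uses the estimate $\nabla h_i(x_t)-\nabla h_i(x_0)+\nabla h(x_0)$ for a uniform index $i$.

Put $d_t=\mathbb E\|x_t-x^*\|^2$. The error $\xi$ has conditional mean zero, and $\mathbb E\|\xi\|^2\le2\delta^2(d_t+d_0)$. By Young's inequality, the last term of (4) has expectation at most $\eta\,\mathbb E\|\xi\|^2+\mathbb ED_\chi(x^+;x)$. Summing (4) yields
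$$\sum_{t=1}^Td_t\le\frac T4d_0+\frac1{10}\sum_{t=0}^{T-1}(d_t+d_0),\qquad\text{so}\qquad\frac1T\sum_{t=1}^Td_t\le\frac{d_0}2 .$$
Restarting from a uniformly chosen iterate thus halves the mean squared distance with $O(k)$ queries.

After $\lceil\log_2(108k)\rceil$ epochs, take one step with $\xi=0$ and $\eta=1/(2\delta)$. By (4), $\|x^+-x\|^2\le3\|x-x^*\|^2$. Therefore
$$\|\nabla F(x^+)\|^2\le9\delta^2\|x^+-x\|^2\le27k\lambda^2\|x-x^*\|^2,$$
which gives the required bound. ∎

**Lemma C.2.** *Let $F=L+Q$ be as in Section 2.1, with at most $k$ losses and similarity parameter $\delta$, but allow $\lambda=0$. Let $x^*$ minimize $F$, and let $\lambda'>0$ with $\lambda'\ge\lambda$. Starting from $y$, and using $N\big(k+2\,\mathsf{Grad}(k,\delta/\lambda')\big)$ queries, one can find $x_N$ with*
$$\mathbb EF(x_N)-F(x^*)\le2\lambda'\|y-x^*\|^2/N^2 .$$

*Proof.* Let $A_t=t(t+1)/(4\lambda')$ and $a_t=A_{t+1}-A_t$, so that $\lambda'a_t^2\le A_{t+1}$. Start with $x_0=v_0=y$. At step $t$, set
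$$y_t=\frac{A_tx_t+a_tv_t}{A_{t+1}},\qquad F_t=F+\frac{\lambda'}2\|\cdot-y_t\|^2 .$$
Obtain $x_{t+1}$ by running a gradient routine on $F_t$ twice in succession, starting from $y_t$. Then set $v_{t+1}=v_t-a_t\nabla F(x_{t+1})$.

Let $\rho$ be the distance from $y_t$ to the minimizer of $F_t$. Conditionally on the past,
$$\|\nabla F_t(x_{t+1})\|_{\rm rms}\le\tfrac{\lambda+\lambda'}4\rho\le\tfrac{\lambda'}2\rho,\qquad\|x_{t+1}-y_t\|_{\rm rms}\ge\tfrac34\rho .$$
Let $\Phi_t=A_t(F(x_t)-F(x^*))+\frac12\|v_t-x^*\|^2$ and $g=\nabla F(x_{t+1})$. By convexity,
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le A_{t+1}\langle g,x_{t+1}-y_t\rangle+\frac{a_t^2}2\|g\|^2\\&\le\frac{A_{t+1}}{2\lambda'}\Big(\|\nabla F_t(x_{t+1})\|^2-\lambda'^2\|x_{t+1}-y_t\|^2\Big).\end{aligned}$$
The right side has nonpositive expectation, so $\mathbb E\Phi_N\le\Phi_0$. ∎

For $\kappa>\kappa'$, apply Lemma C.2 with $\lambda'=\lambda\kappa/\kappa'$ and $N=\lceil4\sqrt{\kappa/\kappa'}\rceil$. For $\kappa\le\kappa'$, use the gradient routine directly. In both cases,
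$$\mathsf{Dist}(k,\kappa)\le C\big(1+\sqrt{\kappa/\kappa'}\big)\big(k+\mathsf{Grad}(k,\kappa')\big).\tag{5}$$
With Lemma C.1, this recovers the known rate
$$\mathsf{Dist}(k,\kappa)\le C\ln(ek)\big(k+k^{3/4}\sqrt\kappa\big).\tag{6}$$

**Lemma C.3.** *Algorithm 1 is a gradient routine. Hence, for $\kappa\ge1$ and $\alpha\ge2$,*
$$\mathsf{Grad}(k,\kappa)\le2\,\mathsf{Grad}(k,\kappa/\alpha)+k+\lceil\log_2(16\alpha)\rceil\,\mathsf{Dist}(k',6\kappa)$$
*for some $k'\le\min\{k,\ C\alpha^8(m+\kappa)\ln(\alpha\kappa)\}$.*

*Proof.* Consider $x'=\mathrm{Polish}(x)$. Let $F'$ be the regularized function, and let $\rho$ be the distance from $x$ to its minimizer. Comparing the minimum of $F'$ with $F'(x^*)$ shows $\rho\le\|x-x^*\|$. The gradient routine ensures $\|\nabla F'(x')\|_{\rm rms}\le\alpha\lambda\rho/2$ and $\|x'-x\|_{\rm rms}\le3\rho/2$. Therefore
$$\|\nabla F(x')\|_{\rm rms}\le2\alpha\lambda\|x-x^*\| .\tag{7}$$

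Let $\Delta=\|y-x^*\|$. By (7) and Proposition 2.5, the minimizer $Y$ of $\varphi$ satisfies
$$\|Y-x^*\|_{\rm rms}\le4\alpha\sqrt\gamma\,\Delta=\frac{\Delta}{8\alpha}.$$
This also holds when $\varphi=F$. Step 3 gives
$$\|y'-Y\|_{\rm rms}\le\frac{\|y-Y\|_{\rm rms}}{16\alpha}\le\frac{\Delta}{8\alpha}.$$
Thus $\|y'-x^*\|_{\rm rms}\le\Delta/(4\alpha)$. By (7), the gradient at the output has root mean square at most $\lambda\Delta/2$. The query count follows with $k'=\min\{k,\lfloor3b\rfloor\}$. ∎

*Proof of Theorem 2.3.* Let $\Lambda=\ln(en)$. Let $M\ge\max\{m^{3/2},\Lambda^{17}n\}$ be a number to be fixed below. Define
$$P(N):=1+\max_{1\le k\le\min\{N,n\}}\frac{\mathsf{Grad}(k,k^2/M)}{k},$$
with $P(N)=1$ for $N<1$. By (5), for all $k\le n$ and all $\kappa$,
$$\mathsf{Dist}(k,\kappa)\le C\,P(k)\big(k+\sqrt{M\kappa}\big).\tag{8}$$
We will show that $P(n)\le C\Lambda^C$.

*Step 1: unrolling Lemma C.3.* Fix $k\le n$ and $\kappa=k^2/M\le n$. If $\kappa\le1$, Lemma C.1 gives $\mathsf{Grad}(k,\kappa)\le C\Lambda k$. Otherwise, set
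$$\alpha_j=2^{1.05^j},\qquad\kappa_j=\frac{\kappa}{\alpha_0\cdots\alpha_{j-1}}=\kappa\Big(\frac2{\alpha_j}\Big)^{20},\qquad t_j=\lceil\log_2(16\alpha_j)\rceil .$$
Let $J$ be the first index with $\kappa_J\le1$. For $j<J$ we have $\alpha_j<2\kappa^{1/20}$, so $1.05^j\le C\Lambda$. Since $1.05^{15}>2$,
$$2^J\le C\Lambda^{15},\qquad\sum_{j<J}2^jt_j\le C\Lambda^{16}.$$
Because $\alpha_j$ grows doubly exponentially, we also have $\sum_{j\ge0}2^jt_j\alpha_j^{-10}\le C$.

Apply Lemma C.3 $J$ times, and then Lemma C.1:
$$\mathsf{Grad}(k,\kappa)\le C\Lambda^{16}k+\sum_{j<J}2^jt_j\,\mathsf{Dist}(k_j,6\kappa_j),$$
where $k_j\le\min\{k,\ C\Lambda\alpha_j^8(m+\kappa_j)\}$. There are two cases for each term.

- If $\kappa_j\le m$, use (6) and $m^{3/4}\sqrt\kappa\le k$:
$$\mathsf{Dist}(k_j,6\kappa_j)\le C\Lambda^2\big(k+\alpha_j^{-4}m^{3/4}\sqrt\kappa\big)\le C\Lambda^2k .$$
- If $\kappa_j>m$, then $k_j\le C\Lambda\kappa$. Use (8) and $\sqrt{M\kappa}=k$:
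$$\mathsf{Dist}(k_j,6\kappa_j)\le C\,P(C\Lambda\kappa)\big(\Lambda\kappa+\alpha_j^{-10}k\big).$$

Sum over $j$, using $\Lambda^{17}\kappa\le k$. We obtain a universal constant $C_0\ge2$, independent of $M$, such that for all $N\le n$,
$$P(N)\le C_0\Lambda^{18}+C_0\,P\big(C_0\Lambda N^2/M\big).\tag{9}$$

*Step 2: solving the recurrence.* Fix $M=\max\{m^{3/2},2C_0\Lambda^{17}n\}$. Put $N_0=n$ and $N_{l+1}=C_0\Lambda N_l^2/M$. The ratio $C_0\Lambda N_l/M$ starts at or below $\frac12$ and is squared at each step. So $N_l<1$ once $2^l>\log_2M$.

Since $\log_2M\le C\Lambda$, at most $\log_2\Lambda+C$ applications of (9) are needed. Hence $P(n)\le C\Lambda^C$.

*Step 3: the outer loop.* Apply Lemma C.2 to $F=L$ with $\lambda'=\delta M/n^2$. Each iteration costs at most $2nP(n)$ queries, and
$$n\sqrt{\lambda'}=\sqrt{\delta M}\le C\Lambda^{9}\big(\sqrt n+m^{3/4}\big)\sqrt\delta .$$
Taking $N=\lceil\sqrt{2\lambda'B^2/\varepsilon}\rceil$ proves the first bound.

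If $L$ is $\mu$-strongly convex, take $N=\lceil4\sqrt{\lambda'/\mu}\rceil$. A run from $y$ then has expected suboptimality at most $\frac\mu8\|y-w^*\|^2$, so it divides the mean squared distance by at least four. After $s$ successive runs, the expected suboptimality is at most $\frac\mu24^{-s}B^2$. This proves the second bound. ∎

## D Proof of Theorem 2.6

We use a branching version of Nesterov's (2004) chain, hidden by random rotations. Conditioning a random rotation on matrix-vector products is a standard device (see, e.g., Chewi et al., 2023).

**The construction.** Fix an integer $p\ge1$, a number $H>0$, and large integers $T$ and $d_0$. The variable is $w=(y_1,\dots,y_T)$, where $y_t\in\mathbb R^{d_0p^t}$ consists of $p$ equal-sized blocks $y_{t,1},\dots,y_{t,p}$. Let $y_0=v_0\in\mathbb R^{d_0}$ be a fixed unit vector. The algorithm starts at $w=0$.

Let $U_{t,i}$ be independent Haar-distributed orthogonal matrices of order $d_0p^{t-1}$. Let $\theta\in(0,1)$ solve $(1-\theta)^2/\theta=\mu p/H$. For $i=1,\dots,p$, define the convex quadratics
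$$f_i(w)=\frac H2\sum_{t=1}^T\big\|y_{t,i}-p^{-1/2}U_{t,i}y_{t-1}\big\|^2+\omega(w),\qquad\omega(w)=\frac{H(1-\theta)}{2p}\|y_T\|^2+\frac\mu2\|w\|^2 .$$
Stacking the matrices $p^{-1/2}U_{t,i}$ over $i$ gives an isometry $V_t$. The average of the $f_i$ is
$$L(w)=\frac H{2p}\sum_{t=1}^T\|y_t-V_ty_{t-1}\|^2+\omega(w).$$
Put $v_t=V_t\cdots V_1v_0$, which is a unit vector. Substituting into the optimality conditions shows that the minimizer has blocks $y_t^*=\theta^tv_t$. In particular, $\|w^*\|$ is deterministic. Moreover,
$$\ln(1/\theta)\le\theta^{-1/2}-\theta^{1/2}=\sqrt{\mu p/H}.\tag{10}$$

**Lemma D.1.** *For every $K$ there are $T$ and $d_0$ such that any algorithm making at most $K$ queries to the $f_i$ satisfies*
$$\mathbb E\|\hat w-w^*\|^2\ge\tfrac18\,\theta^{2\lfloor6K/p\rfloor}\|w^*\|^2 .$$

*Proof.* Fix the algorithm's random seed. The value and gradient of $f_i$ at $w$ are determined by the $2T$ products $U_{t,i}y_{t-1}$ and $U_{t,i}^\top y_{t,i}$. We reveal these products one at a time, in the order $t=T,\dots,1$.

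At any moment, each matrix $U$ is known on a subspace $A$ of its domain. By invariance of Haar measure and induction on the revealed products, the matrices remain conditionally independent. Each restricts to a uniformly random isometry from $A^\perp$ to $(UA)^\perp$. The conditional mean of $U$ is therefore $U\Pi_A$, where $\Pi_A$ is the orthogonal projection onto $A$.

Denote conditional means by bars. By independence, $\bar v_t=\bar V_t\cdots\bar V_1v_0$. Each $\bar V_t$ is a contraction of rank at most $2K$.

A new product with $U=U_{s,i}$ either reveals nothing or adds $ba^\top$ to $\bar U$, where $a\perp A$ and $b=Ua$ are unit vectors. It leaves $\bar v_t$ unchanged for $t<s$. It changes block $i$ of $\bar v_s$ by $p^{-1/2}\langle a,\bar v_{s-1}\rangle b$. Put $\zeta=2K/(d_0-2K)$. There are two cases.

- For a product with $U^\top$, the vector $a$ is uniform on the unit sphere of a space of dimension at least $d_0-2K$. So every $\bar v_t$ changes by at most $\zeta$ in mean square.
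- For a product with $U$, the vector $b$ is uniform on such a sphere. The squared change in $\bar v_s$ is at most $\|\bar v_{s-1}\|^2/p$. For $t>s$, the change passes through the low-rank contraction $\bar V_{s+1}$, so its mean square is at most $\zeta$.

Let $u_t(k)=\mathbb E\|\bar v_t\|^2$ after $k$ queries. Then $u_0(k)=1$, and $u_t(0)=0$ for $t\ge1$. Each $\bar v_t$ is a martingale, so its mean squared increments add. Layer $t$ is processed before any lower layer, which gives
$$u_t(k)\le u_t(k-1)+\frac{u_{t-1}(k-1)}p+2T\zeta .$$
By induction,
$$u_t(K)\le\binom Kt p^{-t}+2^{K+1}T\zeta .$$
For $t>6K/p$, the first term is at most $(eK/(tp))^t\le\frac12$. Given $T$, choose $d_0$ so that the second term is at most $\frac14$.

No estimator of $v_t$ has mean squared error below $1-u_t(K)$. With $t_0=\lfloor6K/p\rfloor$, it follows that
$$\mathbb E\|\hat w-w^*\|^2\ge\frac14\sum_{t=t_0+1}^T\theta^{2t}\ge\frac18\theta^{2t_0}\sum_{t=1}^T\theta^{2t}$$
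once $T$ is large enough. ∎

*Proof of Theorem 2.6.* Rescale $v_0$ so that $\|w^*\|=B$. By strong convexity, Lemma D.1 and (10), accuracy $\varepsilon<\mu B^2/16$ requires
$$K\ge\frac p6\qquad\text{and}\qquad K\ge\frac1{12}\sqrt{\frac{pH}\mu}\,\ln\frac{\mu B^2}{16\varepsilon}.\tag{11}$$
This remains true when the algorithm is given proxies that do not depend on the matrices $U_{t,i}$. We use two choices of parameters.

*One proxy.* Take $p=n$, $H=\delta/4$ and $L_i=f_i$. Each $f_i-\omega$ is $4H$-smooth, so $\omega$ is a valid proxy for every loss. Then (11) gives the terms $n$ and $\sqrt n$.

*Many proxies.* Take $p=m$ and $H=\delta\sqrt m/4$. Expand the squares in $f_c$, and let $\hat f_c$ be what remains after removing the cross terms
$$-\frac H{\sqrt m}\sum_t\langle y_{t,c},U_{t,c}y_{t-1}\rangle .$$
By orthogonality, $\hat f_c$ is a convex quadratic that does not depend on the matrices. The removed function is $(2H/\sqrt m)$-smooth, that is, $(\delta/2)$-smooth.

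Split the $n$ indices into groups of sizes $n_c\ge\lfloor n/m\rfloor$. In group $c$, use the loss $\frac n{mn_c}f_c$ and the proxy $\frac n{mn_c}\hat f_c$. The multiplier is at most $2$, so Assumption 2.2 holds, and the losses average to $L$. Then (11) gives the term $m^{3/4}$. ∎

**The remarks in Section 2.4.** In the second instance with $m=n$, replace each loss by $h_i+\frac1n\sum_c\hat f_c$. The average and the information in each query are unchanged. There is now a single proxy, but the losses need not be convex, and the lower bound $n^{3/4}\sqrt{\delta/\mu}$ remains.

Finally, take $p=n$ and $H=n\delta/4$. Then $L-\omega$ is $\delta$-smooth, and (11) gives a lower bound of order $n\sqrt{\delta/\mu}$.
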